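\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{Selection of Uncontested Cartel Outcomes in a\\ Dynamic Advertising Duopoly with Many Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a dynamic advertising game between two companies facing $N$ linear-quadratic consumers. Advertising costs are quadratic. Terminal profits are smooth bounded functions of the average preference, monotone in opposite directions. For each $N$ the companies have a unique closed-loop equilibrium, but the formal limit of their Hamilton--Jacobi system is ill posed wherever both of them advertise. We identify the limit of the equilibria under a condition at a single point. Suppose that a cartel maximizing the cost-weighted sum of the payoffs has a unique nondegenerate target, and that one company's profit is constant near this target. Then the noncooperative equilibrium is exponentially close, as $N\to\infty$, to the cartel optimum, and that company spends exponentially little. The horizon and the degree of conflict away from the target are arbitrary. The result applies, for almost every initial state, to a uniformly dense class of profits, and to markets with exit thresholds in which monopoly is jointly more profitable and advertising is cheap. In an explicit example, the Mean Field Game has a unique pure open-loop equilibrium, in which both companies advertise and the market does not move, while the $N$-consumer equilibria converge to a monopoly.
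\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} 91A16, 91A15, 91A80, 35B25}

\section{Problem Statement and Literature Review}

In this paper, we ask how two competing companies advertise when they can watch a large market and react to it. The companies are \emph{major players} and the consumers are \emph{minor players}. Carmona and Dayan{\i}kl{\i} \cite{CD} formulated a static problem of this kind as a Mean Field Game (MFG) in the sense of \cite{HMC,LL}. They compared a Nash Equilibrium (NE) among all the players with a Multi-Leader-Follower Nash Equilibrium (MLF-NE), in which the companies anticipate the consumers' response. In their equilibria both companies advertise and the market never polarizes. They left the dynamic problem for future work. Dynamic models with several major players or leaders have since been formulated directly for a continuum of minor players, see \cite{DL,LD}.

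A continuum model is meant to describe a large finite market. With no major player, or with one, convergence of closed-loop equilibria can be deduced from a classical solution of the master equations \cite{CDLL,CCP}. This route is blocked when two major players push the same mean field in opposite directions. The noise in the mean field disappears as $N\to\infty$, and the companies are left with a deterministic nonzero-sum differential game. Bressan and Shen \cite{BS} showed that the Hamilton--Jacobi systems of such games are generically ill posed, and they found unstable chattering behavior in vanishing viscosity approximations. They proposed to restore well-posedness by letting the players seek a Pareto optimum. Instability for a game on the line with no running cost is studied in \cite{Card}. For a fixed positive noise there is a good theory of existence and uniqueness \cite{BF,XZ}, with recent progress on path-dependent payoffs \cite{Wang}, but it does not identify the limit.

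Our main result, Theorem~\ref{thm:main}, shows that a specific Pareto optimum emerges with no cooperation. Let $g_j$ be the terminal profit of company $j$ divided by its unit cost of advertising. A cartel starting from $x_0$ would steer the market to a maximizer $y^*$ of
\[
g_1(y)+g_2(y)-\frac{(y-x_0)^2}{2T}.
\]
Assume that $y^*$ is unique and nondegenerate, which holds for almost every $x_0$. Assume also that $g_1$ or $g_2$ is constant near $y^*$. For instance, $y^*$ may be a state in which one company has left the market. We prove that the law of the market in the noncooperative equilibrium is then within $e^{-\gamma N}$, in total variation, of its law under the cartel.

The profits may be in strict conflict along almost all of the way from $x_0$ to $y^*$, and no smallness or analyticity is required. The passive company may also have a strictly profitable deviation against the limiting advertising schedule of its rival. For this reason the limit need not be an open-loop equilibrium of the MFG. We do not know of an earlier theorem identifying the limit at this level of generality for a Nash system which is ill posed. We do not treat targets near which both profits vary.

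The economic idea has precedents. Gilbert and Newbery \cite{GN} explained the persistence of monopoly by its higher joint profit. Budd, Harris and Vickers \cite{BHV}, building on the tug-of-war of \cite{HV}, studied a stationary duopoly with dynamics close to ours. Using asymptotic expansions and simulations, they found a tendency of the market to move toward higher joint payoffs. Our theorem gives conditions under which this tendency becomes exact global optimization.

The proof uses the Hopf--Cole transform and nonlinear functions of the two values, in the spirit of the Lyapunov functions of \cite{BF,XZ}. The functions that we construct give estimates which remain useful as the noise vanishes. The main difficulty is to show that the unstable part of the solution, which we never describe, cannot spread to the cartel's path.

We introduce the finite model in Section~\ref{sec:N} and its mean field counterpart in Section~\ref{sec:mf}. Section~\ref{sec:main} contains the main results and Section~\ref{sec:cons} their consequences. We compare the true limit with the MFG equilibrium in Section~\ref{sec:comp}.

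\section{N-Player Model}\label{sec:N}

We keep several ingredients of \cite{CD}: advertising is persuasive and untargeted, its cost is quadratic, and consumers are conformist and reluctant to change. We replace the companies' one-shot objectives in \cite{CD} by general terminal profits.

\subsection{Minor Players}

Consumer $i$ has a preference index $X^i_t\in\R$ for Product 1 over Product 2. The average $X_t=\frac1N\sum_iX^i_t$ is the state of the market. The initial indices are deterministic, with average $x_0$, and
\[
dX^i_t=(\alpha^i_t+u_{1,t}-u_{2,t})\,dt+\sigma\,dW^i_t ,\qquad 0\le t\le T.
\]
Here $\sigma>0$, the $W^i$ are independent Brownian motions, and $u_j\ge0$ is the advertising effort of company $j$. For a given $\eta\geq 0$, consumer $i$ chooses a square-integrable control $\alpha^i$ to minimize
\[
\E\int_0^T\Big[\frac12(\alpha^i_t)^2+\frac\eta2(X^i_t-X_t)^2\Big]dt .
\]
This is a case of the game of \cite{CFS}, with an additional common drift. Its feedback equilibrium is
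\begin{equation}\label{eq:cons}
\alpha^i_t=-(1-\tfrac1N)\kappa_t(X^i_t-X_t),\qquad \dot\kappa_t=(1-N^{-2})\kappa_t^2-\eta,\quad\kappa_T=0 .
\end{equation}
Indeed, if the others use \eqref{eq:cons}, then $X^i-X$ has drift $(1-\frac1N)[\alpha^i-\kappa(X^i-X)/N]$. This does not involve the advertising, and completing the square gives \eqref{eq:cons}. We fix this response of the consumers throughout. Since $\sum_i\alpha^i=0$,
\begin{equation}\label{eq:X}
dX_t=(u_{1,t}-u_{2,t})\,dt+\frac{\sigma}{\sqrt N}\,dW_t,\qquad X_0=x_0 .
\end{equation}

\subsection{Major Players}

Company $j$ receives $\pi_j(X_T)$ and pays $\frac{c_j}2\int_0^Tu_j^2\,dt$, where $c_j>0$. With $g_j=\pi_j/c_j$, it maximizes
\[
J_j(u_1,u_2)=\E\Big[g_j(X_T)-\frac12\int_0^Tu_{j,t}^2\,dt\Big].
\]
The following assumption is in force everywhere.
\begin{quote}
\textbf{(A)} The functions $g_1,g_2$ are smooth and bounded, with bounded derivatives of all orders. The function $g_1$ is nondecreasing and $g_2$ is nonincreasing.
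\end{quote}
A \emph{policy} is a bounded, nonnegative, progressively measurable functional of the path of $X$. The bound may depend on the policy. Equation \eqref{eq:X} is solved in the weak sense, by Girsanov's theorem.

\subsection{Equilibrium Notions}

\begin{definition}[Equilibrium]
A pair of policies is an equilibrium if each policy maximizes the payoff of its company against the other.
\end{definition}

The response \eqref{eq:cons} is an equilibrium among the consumers for every pair of policies. Hence an equilibrium of the companies, together with \eqref{eq:cons}, is both an NE and an MLF-NE in the terminology of \cite{CD}.

\begin{definition}[Cartel]
The cartel chooses both policies to maximize $J_1+J_2$. We write $U^N$ for its value and $Q^N$ for the optimal law of $X$.
\end{definition}

The cheapest way to produce a drift $d$ costs $d^2/2$. By the Hopf--Cole transform, $Q^N$ has density
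\begin{equation}\label{eq:Q}
\exp\Big(\frac N{\sigma^2}\big[g_1(X_T)+g_2(X_T)-U^N\big]\Big)
\end{equation}
with respect to the law of $X$ without advertising.

\section{Mean Field Game Formulation}\label{sec:mf}

With a continuum of consumers, the market follows $\dot X=u_1-u_2$.

\begin{definition}[Mean field equilibrium]\label{def:mf}
A pure open-loop mean field equilibrium is a pair of bounded functions $u_j:[0,T]\to\R_+$ such that, for $j=1,2$, the function $u_j$ maximizes
$g_j\big(x_0+\int_0^T(u_1-u_2)\,dt\big)-\frac12\int_0^Tu_j^2\,dt$
when the other function is held fixed.
\end{definition}

In feedback form, the finite model leads to the system
\begin{equation}\label{eq:V}
-\partial_tV_1=\frac{\sigma^2}{2N}V_1''+\frac{p^2}2-pq,\qquad
-\partial_tV_2=\frac{\sigma^2}{2N}V_2''+\frac{q^2}2-pq,\qquad V_j(T,\cdot)=g_j,
\end{equation}
where primes are space derivatives, $p=V_1'$ and $q=-V_2'$. For $N=\infty$ the characteristic speeds are $p-q\pm i\sqrt{pq}$. The formal limit is therefore an elliptic Cauchy problem wherever $pq>0$.

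The mean field cartel uses a constant drift, and chooses the terminal state to maximize
\[
\Phi(y)=g_1(y)+g_2(y)-\frac{(y-x_0)^2}{2T}.
\]

\begin{definition}[Cartel target]
The state $x_0$ is regular if $\Phi$ has a unique maximizer $y^*$ and $\Phi''(y^*)<0$. The target $y^*$ is uncontested if $g_1$ or $g_2$ is constant on a neighborhood of $y^*$.
\end{definition}

\begin{remark}\label{rem:ae}
Almost every $x_0$ is regular. The function $x_0\mapsto\max\Phi+x_0^2/2T$ is convex, and the maximizer is unique wherever it is differentiable. If $\Phi''(y^*)=0$, then $x_0$ is a critical value of $y\mapsto y-T(g_1+g_2)'(y)$, and Sard's theorem applies.
\end{remark}

\section{Main Theoretical Results}\label{sec:main}

Set $n=2N/\sigma^2$ and $v_j(\tau,x)=nV_j(T-\tau/n,x/n)$. With $\Box=\partial_\tau-\partial_x^2$, system \eqref{eq:V} becomes
\begin{equation}\label{eq:v}
\Box v_1=\frac{p^2}2-pq,\qquad \Box v_2=\frac{q^2}2-pq,\qquad v_j(0,x)=ng_j(x/n),
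\end{equation}
where $p=v_1'$ and $q=-v_2'$. The game starts at the point $(nT,nx_0)$. We introduce
\[
f_j=e^{v_j/2},\qquad\psi=f_1f_2,\qquad k=\tfrac12pq,\qquad L=\Box-(p-q)\partial_x .
\]
Direct computation gives, for every smooth $F$,
\begin{equation}\label{eq:id}
\begin{gathered}
\Box f_j=-kf_j,\qquad\Box\psi=-k\psi,\qquad\Box(\psi F)=\psi\,(LF-kF),\\
Lv_1=-\tfrac12p^2,\qquad Lv_2=-\tfrac12q^2,\qquad L(1/f_j)=0 .
\end{gathered}
\end{equation}
In particular, $f_1$, $f_2$ and their product all solve the same linear equation.

The words subsolution and supersolution refer to $\Box$. A process started at $(\tau,x)$ with drift $B$ means $(\tau-t,Z_t)$, where $dZ_t=B(\tau-t,Z_t)\,dt+\sqrt2\,dW_t$ and $Z_0=x$. We call it the \emph{free process} if $B=0$ and the \emph{equilibrium process} if $B=p-q=2\psi'/\psi$. By \eqref{eq:id} and Girsanov's theorem, the density of the second with respect to the first, up to time $t$, is
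\begin{equation}\label{eq:dens}
\frac{\psi(\tau-t,Z_t)}{\psi(\tau,x)}\exp\Big(-\int_0^tk(\tau-t',Z_{t'})\,dt'\Big).
\end{equation}

\subsection{Equilibrium with Finitely Many Consumers}

Results of the following type are known \cite{BF,XZ}. We include a short proof of the form that we need.

\begin{proposition}\label{prop:ex}
For each $N$, system \eqref{eq:V} has a smooth bounded solution $(V_1^N,V_2^N)$ with bounded derivatives. It satisfies $p,q\ge0$ and $\inf g_j\le V_j^N\le\sup g_j$. The pair $u^N_1=p(t,X_t)$, $u^N_2=q(t,X_t)$ is the unique equilibrium up to null sets, and its payoffs are $V^N_j(0,x_0)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\textbf{Existence.} Standard semilinear theory gives a smooth solution of \eqref{eq:v}, with bounded derivatives, for as long as its gradient stays bounded. We have
\[
\Box v_1=(p/2-q)v_1',\qquad \Box v_2=(p-q/2)v_2',\qquad Lp=-q'p,\qquad Lq=p'q .
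\]
The maximum principle gives the stated bounds and signs.

Suppose that the gradient blows up in finite time. Choose points $(\tau_m,x_m)$ such that $\lambda_m=(p+q)(\tau_m,x_m)\to\infty$ and $p+q\le2\lambda_m$ for $\tau\le\tau_m$. The functions $v_j(\tau_m+\tau/\lambda_m^2,x_m+x/\lambda_m)$ solve the same equations. By interior estimates, a subsequence converges to a bounded smooth solution on $(-\infty,0]\times\R$, with bounded $p,q\ge0$ and $(p+q)(0,0)=1$.

For this limit, run the free process from $(0,0)$. Along it, $f_j$ is a bounded submartingale. Its limit is a constant $m_j>0$, because the tail $\sigma$-field of Brownian motion is trivial. Let $\varpi=\E\exp(-\int_0^\infty k)$. The Feynman--Kac formula gives $f_j(0,0)=m_j\varpi$ and $\psi(0,0)=m_1m_2\varpi$. Hence $\varpi=\varpi^2>0$, and so $k\equiv0$. Each $f_j$ is then a bounded martingale with a constant limit, so it is constant. This contradicts $(p+q)(0,0)=1$. Thus the solution is global. It\^o's formula shows that its feedbacks form an equilibrium with the stated payoffs.

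\textbf{Uniqueness.} Let $(u_1,u_2)$ be any equilibrium, with continuation payoffs $Y^1,Y^2$. These are bounded, and martingale representation gives
\[
dY^1=\tfrac12u_1^2\,dt+\hat p\,[dX-(u_1-u_2)dt],\qquad dY^2=\tfrac12u_2^2\,dt-\hat q\,[dX-(u_1-u_2)dt].
\]
By switching to a policy $u$, Company 1 gains the expectation, under the new law, of $\int_0^T[\hat p(u-u_1)-\frac12(u^2-u_1^2)]\,dt$. Take $u=\hat p^+$ where $|\hat p|\le m$, and $u=u_1$ elsewhere. Letting $m\to\infty$ shows that $u_1=\hat p^+$. Similarly $u_2=\hat q^+$.

Under the law without advertising, $(Y^1,Y^2)$ therefore solves a backward equation with drivers $\frac12u_1^2-\hat pu_2$ and $\frac12u_2^2-\hat qu_1$. Since $u_1,u_2,p,q$ are bounded, these differ from the drivers of $V_j^N(t,X_t)$ by at most $C_N(|\hat p-p|+|\hat q-q|)$. It\^o's formula for $\sum_j|Y^j_t-V^N_j(t,X_t)|^2$ and Gronwall's lemma give $\hat p=p$ and $\hat q=q$.
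\end{proof}

\subsection{Limit of the Equilibria}

Let $H$ be the solution of $\Box H=0$ with initial value $\psi(0,\cdot)$. Then
\[
U^N=\tfrac2n\log H(nT,nx_0),\qquad (V^N_1+V^N_2)(0,x_0)=\tfrac2n\log\psi(nT,nx_0).
\]
We have $\psi\le H$ because $k\geq0$, and we need a matching lower bound. We proceed as follows.
\begin{enumerate}
\item We find differential inequalities which hold for arbitrarily large advertising efforts.
\item We draw a curve next to the cartel's path. We estimate the solution on one side of it for as long as the passive company's value on the curve is not too low.
\item We show, by examining many small scales, that this condition never fails.
\end{enumerate}

\begin{lemma}\label{lem:sub}
For each constant $\Lambda>0$, the functions $f_2|f_1-\Lambda|$ and $f_1(f_2-\Lambda)^+$ are subsolutions. If $\Box h=0$ and $h'\le0$, then $f_1(f_2-h)^+$ is a subsolution.
\end{lemma}

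\begin{proof}[Proof of Lemma~\ref{lem:sub}]
The functions $w=\psi-\Lambda f_j$ satisfy $\Box w=-kw$. The function $w=\psi-hf_1$ satisfies $\Box w=-kw+2f_1'h'\le-kw$. The claims follow because $k\ge0$.
\end{proof}

For $y>0$, let $\varphi(y)=(y-1)^2/(y+1)$. Then $\varphi(y)\le\min\{|y-1|,(y-1)^2\}$ and $\varphi''(y)=8/(1+y)^3$.

\begin{lemma}\label{lem:super}
Let $A\ge6$ and $\Lambda>0$. On any region where $v_2\ge m$, the function
\[
G=\psi\,\big[A+m-v_2-A^2\varphi(\Lambda/f_1)\big]
\]
is a supersolution. If moreover $v_2\le m+K$ there, then
\begin{equation}\label{eq:G}
(A-K)\psi-A^2f_2|f_1-\Lambda|\le G\le A\psi .
\end{equation}
The same statements hold with the indices $1$ and $2$ exchanged.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
Write $G=\psi F$ and $y=\Lambda/f_1$. Since $Ly=0$ and $y'=-py/2$,
\[
LF=\frac{q^2}2+\frac{2A^2y^2}{(1+y)^3}\,p^2\ge0 .
\]
Where $F\le0$, this gives $LF\ge kF$. Where $F>0$, we have $\varphi(y)<1/6$, so $\frac12<y<2$. There
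\[
LF\ge\tfrac12q^2+\tfrac4{27}A^2p^2\ge\tfrac12Apq\ge kF .
\]
Now use \eqref{eq:id}. The bounds \eqref{eq:G} follow from $0\le\varphi(y)\le|y-1|$.
\end{proof}

\begin{lemma}\label{lem:har}
Suppose that $\max f_2\le M\min f_2$ on $[\tau-\rho^2,\tau]\times[x-\rho,x+2\rho]$. Then, with an absolute constant $C$,
\[
v_1(\tau,x)\ge v_1(\tau-\rho^2,x+\rho)-CM^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:har}]
Let $z=f_2/\min f_2\in[1,M]$ and $w=v_1-z^2$. Then
\[
\Box w=\tfrac12p^2+pq(z^2-1)+\tfrac12q^2z^2,\qquad (w')^2=(p+qz^2)^2\le4M^2\,\Box w .
\]
Hence $\exp(w/4M^2)$ is a positive supersolution. With a probability that is an absolute positive constant, the free process from $(\tau,x)$ stays in the rectangle and ends in $[x+\rho,x+2\rho]$. The result follows because $v_1$ is nondecreasing in $x$.
\end{proof}

The central estimate is the following.

\begin{proposition}\label{prop:key}
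Let $x_0$ be regular, and suppose that $g_1=0$ near $y^*$. There is $\gamma>0$ such that, for all large $n$,
\[
\psi\ge(1-e^{-\gamma n})H\qquad\text{and}\qquad|f_1-1|\le e^{-\gamma n}\qquad\text{at }(nT,nx_0).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Positive constants $c,C$ may change from line to line. They depend on $g_1,g_2,T,x_0$ but not on $n$, and $n$ is always large. Fix $K=Cn$ larger than the oscillations of $v_1$ and $v_2$. The first order condition gives
\[
\nu:=(x_0-y^*)/T=-g_2'(y^*)\ge0 .
\]

\medskip\noindent\textbf{1. The Reference Solution.}
Choose $d>0$ such that $g_1=0$ on $[y^*-2d,y^*+2d]$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $0$ below $y^*-2d$ and to $1$ above $y^*-d$. Define $\tilde g$ by $\tilde g'=\chi g_2'$ and $\tilde g(y^*)=g_2(y^*)$. Then $\tilde g\le g_1+g_2$ above $y^*-2d$, with equality on $[y^*-d,y^*+d]$. Below $y^*-2d<x_0$, the function $\tilde g$ is constant. Thus $y^*$ remains the unique nondegenerate maximizer of $\Phi$ if $g_1+g_2$ is replaced by $\tilde g$. Consequently there is $T'>T$ such that, for both $g=g_1+g_2$ and $g=\tilde g$,
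\begin{equation}\label{eq:om}
-Cz^2\le\omega(z):=g(y^*+z)-g(y^*)+\nu z\le\frac{z^2}{2T'},\qquad z\in\R .
\end{equation}

Let $h$ and $R$ solve the heat equation with
\[
h(0,x)=e^{n\tilde g(x/n)/2},\qquad R(0,x)=\psi(0,x)\mathbf 1_{\{|x/n-y^*|>d\}},
\]
and put $\beta=-2h'/h\ge0$. Comparing initial values and using Lemma~\ref{lem:sub}, we obtain
\begin{equation}\label{eq:glob}
\psi\le H\le h+R,\qquad f_1(f_2-h)^+\le R .
\end{equation}

Consider a point $(\tau,x)=(nt,n(y^*+\nu t+e))$ with $0<t\le T$. In the variable $z$, the heat integrals for $h$ and $R$ have integrands $\exp(\frac n2[\omega(z)-(z-e)^2/2t])$, up to a common factor. The integral for $R$ is restricted to $|z|>d$. By \eqref{eq:om}, the bracket is at most $Ce^2-c(z-e)^2/t$. For $|z-e|\le\sqrt{t/n}$, it is at least $-Ce^2-C/n$. So the part $|z-e|>\rho$ of either integral is at most
\begin{equation}\label{eq:tail}
Ch\exp\big(n[Ce^2-c\rho^2]\big).
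\end{equation}
Hence there are $d_1\in(0,d/4)$ and $\gamma_0>0$ such that
\begin{equation}\label{eq:tube}
R\le\delta h\quad\text{on }\ \mathcal T=\{0\le\tau\le nT,\ |x-ny^*-\nu\tau|\le2d_1n\},\qquad\text{where }\delta=e^{-\gamma_0n}.
\end{equation}
Under the probability measure obtained by normalizing the integrand of $h$, we have $\beta=-\E\tilde g'$ and $\beta'=-\frac1n\E\tilde g''-\frac12\operatorname{Var}\tilde g'$. By \eqref{eq:tail}, $\E|z|\le C(|e|+n^{-1/2})$. Therefore, for some $C_1>0$,
\begin{equation}\label{eq:beta}
|\beta-\nu|\le C_1(|e|+n^{-1/2}),\qquad\beta'\le C_1/n,\qquad|h'|+|h''|\le Ch .
\end{equation}
The last bound follows directly from the initial value of $h$. It says that $\log h$ is Lipschitz in $(\tau,x)$, uniformly in $n$.

We write $a=f_2/h$ and $b=f_1$. Then \eqref{eq:glob} and \eqref{eq:tube} give
\begin{equation}\label{eq:ab}
ab\le1+\delta,\qquad b(a-1)^+\le\delta\qquad\text{on }\mathcal T .
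\end{equation}

\medskip\noindent\textbf{2. Estimates to the Right of a Moving Curve.}
Define
\[
\Gamma(\tau)=ny^*+\nu\tau-d_1n\,e^{-2C_1\tau/n},\qquad s=x-\Gamma(\tau).
\]
The curve $\Gamma$ is increasing with bounded speed, and $\{|s|\le d_1n\}\subset\mathcal T$. By \eqref{eq:beta}, $\dot\Gamma-\beta(\tau,\Gamma)\ge2\mu$ for a constant $\mu>0$. Put
\[
\lambda(\tau)=\mu e^{-C_1\tau/n},\qquad\lambda_0=\lambda(nT),\qquad\cE=e^{-\lambda(\tau)s}.
\]
For $s\ge0$ we have $\dot\Gamma-\beta\ge2\mu-C_1s/n$, and so
\begin{equation}\label{eq:E}
h^{-1}\Box(h\cE)=(\Box+\beta\partial_x)\cE=\big[-\dot\lambda s+\lambda(\dot\Gamma-\beta)-\lambda^2\big]\cE\ge\lambda_0^2\,\cE .
\end{equation}

Let $\tau_*$ be the first time at which $b(\tau,\Gamma(\tau))=\delta^{1/2}$, with $\tau_*=nT$ if there is none. It is positive because $b(0,\Gamma(0))=1$. Until Part 5 we work in
\[
\Omega=\{0\le\tau\le\tau_*,\ s\ge0\}.
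\]
There $b\ge\delta^{1/2}$ by monotonicity. By \eqref{eq:ab}, both $a$ and $ab$ are at most $2$ when $s\le d_1n$. In particular $f_2|f_1-1|\le2h$ on $\Gamma$. At $\tau=0$ we have $f_2|f_1-1|\le R$. Lemma~\ref{lem:sub} and the maximum principle give $f_2|f_1-1|\le2h\cE+R$ in $\Omega$.

Next take $G$ from Lemma~\ref{lem:super}, with $\Lambda=1$, $m=\inf v_2$ and $A\ge K$. By \eqref{eq:G}, it dominates the subsolution
\[
(A-K)h-3A^2h\cE-A^2R
\]
on $\Gamma$. It also does so at $\tau=0$, because $\psi\ge h$ there for $s\ge0$. So it dominates this subsolution in $\Omega$. For $0\le s\le d_1n$ and $\tau\le\tau_*$, we have proved
\begin{equation}\label{eq:int}
a|b-1|\le2\cE+\delta,\qquad ab\ge1-\frac KA-3A(\cE+\delta)\quad\text{for every }A\ge K .
\end{equation}

\medskip\noindent\textbf{3. Improvement Near the Curve.}
Take $A=n^3$ in \eqref{eq:int}, and let $\ell_1=5\lambda_0^{-1}\log n$. For $\ell_1\le s\le d_1n$, we get $ab\ge1-1/n$ and $a,b\ge\frac12$. Since $f_2$ is nonincreasing and $\log h$ is Lipschitz, $n^{-C}\le a\le2$ for $0\le s\le d_1n$. We now repeat the argument on a region where $v_2$ has only logarithmic oscillation.

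Start the process with drift $-\beta$ at a point $(\tau,x)\in\Omega$ with $s\le\ell_1$. Stop it as soon as one of the following occurs: it hits $\Gamma$, it reaches $\tau=0$, it has run for a time $t_1=C_2\log n$, or it has moved a distance $C_3\log n$. By \eqref{eq:E}, $e^{\lambda_0^2t}\cE$ is a supermartingale along the stopped process. Hence the probability of stopping on $\Gamma$ is at most $\cE(\tau,x)$. The probability of stopping at time $t_1$ with $s\le\ell_1$ is at most $e^{\mu\ell_1-\lambda_0^2t_1}$, which is less than $1/n$ for large $C_2$. The drift is bounded, so the probability of stopping because of the distance is less than $1/n$ for large $C_3$. In all other cases, $ab\ge1-1/n$ at the final point.

On the region accessible to this process, $v_2=2\log(ah)$ has oscillation at most $K_0=C\log n$. Apply Lemma~\ref{lem:super} there, with $\Lambda=1$ and $A=(\log n)^2$. Then $G/h$ is a supermartingale along the process. Using \eqref{eq:G}, the first bound in \eqref{eq:int}, and the supermartingale $\cE$, we find at $(\tau,x)$
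\[
ab\ge\Big(1-\frac{K_0}A\Big)\Big(1-\frac3n-\cE\Big)-A(2\cE+\delta).
\]
Let $\ell_2=3\lambda_0^{-1}\log\log n$. For $s\ge\ell_2$, this gives $ab\ge1-o(1)$, while $a|b-1|=o(1)$. Using the monotonicity of $f_2$ again, we conclude that in $\Omega$
\begin{equation}\label{eq:loglog}
a,b\ge\tfrac12\quad\text{for }\ell_2\le s\le d_1n,\qquad(\log n)^{-C}\le a\le2\quad\text{for }0\le s\le d_1n .
\end{equation}

\medskip\noindent\textbf{4. A Lower Bound up to the Curve.}
Let $(\tau,x)\in\Omega$ with $\tau>0$ and $0<s<\ell_2$, and set $\rho=\min\{s,1,\sqrt\tau\}$. The rectangle of Lemma~\ref{lem:har} lies in $\Omega$, because $\Gamma$ is increasing. By \eqref{eq:loglog}, the lemma applies with $M=(\log n)^C$. Move to $(\tau-\rho^2,x+\rho)$ and repeat. Each step increases $s$ by at least $\rho$. After at most $\log_2^+(\min\{1,\sqrt\tau\}/s)+\ell_2+3$ steps we reach $s\ge\ell_2$ or $\tau=0$, where $b\ge\frac12$. Hence
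\begin{equation}\label{eq:hopf}
\log b\ge-(\log n)^C\Big(1+\log^+\frac{\min\{1,\sqrt\tau\}}s\Big)\qquad\text{in }\Omega\cap\{s>0\}.
\end{equation}

\medskip\noindent\textbf{5. The Threshold Is Never Reached.}
Suppose that $b(\tau_*,x_*)=\delta^{1/2}$, where $x_*=\Gamma(\tau_*)$. We derive a contradiction. Set
\[
J=\lceil n^{3/4}\rceil,\qquad r_j=n^{-j}\min\{1,\sqrt{\tau_*}\},\qquad\tau_j=\tau_*-r_j^2,\qquad\theta_j=n^{6j}\delta^{1/2},\qquad0\le j\le J+1 .
\]
All the $\theta_j$ are at most $\delta^{1/3}$. By \eqref{eq:hopf},
\begin{equation}\label{eq:seed}
b(\tau,x)\ge\exp(-n^{4/5})\qquad\text{for }\tau\le\tau_*,\ x\ge x_*+r_{J+1}.
\end{equation}
In this part, we multiply $f_2,\psi,h,R$ by a common constant so that $h(\tau_*,x_*)=1$. The equations are unchanged, and $|v_1|+|v_2|\le Cn$ still holds everywhere. On the box $[\tau_1,\tau_*]\times[x_*-1,x_*+1]$ we have $c\le h\le C$. On this box, \eqref{eq:ab}, \eqref{eq:loglog} and monotonicity give
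\begin{equation}\label{eq:box}
\psi\le C(b+\delta),\qquad v_2\ge-\log n,\qquad v_2\le C\ \text{ wherever }b\ge\delta^{1/2}.
\end{equation}

\emph{Choice of a scale.} For $1\le j\le J+1$, define
\[
\xi_j=\min\{x\ge x_*-r_{j-1}:\ b(\tau_j,x)\ge\theta_j\},\qquad\zeta_j=v_2(\tau_j,\xi_j).
\]
By \eqref{eq:seed}, $\xi_j\le x_*+r_{J+1}$. By \eqref{eq:box}, $-\log n\le\zeta_j\le C$. Since $Jn^{-2/3}\gg\log n$, there is an index $1\le j\le J$ with
\begin{equation}\label{eq:pig}
\zeta_{j+1}\ge\zeta_j-n^{-2/3}.
\end{equation}
Fix it, and write $r=r_j$, $\theta=\theta_j$, $\zeta=\zeta_j$ and $\xi=\xi_{j+1}$. Note that $|\xi-x_*|\le r$.

\emph{An upper bound for $v_2$.} Consider the subsolution $f_1(f_2-e^{\zeta/2})^+$ at time $\tau_j$. It vanishes for $x\ge\xi_j$. It is at most $C\theta$ on $[x_*-nr,\xi_j)$, by \eqref{eq:box}, and at most $e^{Cn}$ further left. The heat kernel therefore bounds it by $C\theta+e^{Cn-n^2/16}\le C\theta$ on
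\[
\mathcal S=[\tau_j,\tau_*]\times[x_*-nr/2,\infty).
\]
If $b\ge n^3\theta$, this gives $f_2\le e^{\zeta/2}+Cn^{-3}$. In any case it gives $\psi\le C\theta+e^{\zeta/2}b$. Since $-\log n\le\zeta\le C$, at every point of $\mathcal S$
\begin{equation}\label{eq:alt}
\text{either}\quad v_2\le\zeta+1/n,\qquad\text{or}\quad b<n^3\theta\ \text{ and }\ \psi\le Cn^3\theta .
\end{equation}

\emph{A lower bound for $v_2$.} Fix $\tau\in[\tau_j,\tau_{j+1})$ and let $t=\tau_{j+1}-\tau\le r^2$. Run the equilibrium process from $(\tau_{j+1},\xi)$ for time $t$. Its density \eqref{eq:dens} is at most $e^{Cn}$. So it ends outside $\mathcal S$ with probability at most $e^{Cn-cn^2}$. Along it, $1/b$ is a martingale which starts at or below $1/(n^6\theta)$. So it ends with $b<n^3\theta$ with probability at most $n^{-3}$. Hence \eqref{eq:alt} and $|v_2|\le Cn$ give
\[
\E\big(v_2(\tau,Z_t)-\zeta\big)^+\le2/n .
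\]
On the other hand, $\E v_2(\tau,Z_t)=\zeta_{j+1}+\frac12\E\int_0^tq^2$ by \eqref{eq:id}. With \eqref{eq:pig}, we obtain
\begin{equation}\label{eq:small}
\frac12\E\int_0^tq^2+\E\big(\zeta-v_2(\tau,Z_t)\big)^+\le2n^{-2/3}.
\end{equation}
Since $p\ge0$, we have $Z_t\ge\xi-(t\int_0^tq^2)^{1/2}+\sqrt2\,W_t$. The event $Z_t\ge\xi+4\sqrt t$ thus has probability at least $\mathbb P(\sqrt2\,W_1\ge5)-4n^{-2/3}\ge c$. Because $v_2$ is nonincreasing in $x$, \eqref{eq:small} implies
\begin{equation}\label{eq:low}
v_2(\tau,x)\ge\zeta-Cn^{-2/3}\qquad\text{for }\tau_j\le\tau\le\tau_{j+1},\ x\le\xi+4\sqrt{\tau_{j+1}-\tau}.
\end{equation}

\emph{The contradiction.} Use Lemma~\ref{lem:super} with the indices exchanged and $A=2K$. It provides the supersolution
\[
G=\psi\,\big[A+\inf v_1-v_1-A^2\varphi(e^{\zeta/2}/f_2)\big],
\]
which satisfies $-e^{Cn}\le G\le A\psi$ everywhere. Consider the region
\[
\mathcal D=\Big\{\tau_j\le\tau\le\tau_*,\quad\xi-4r\le x\le\xi+4\sqrt{(\tau_{j+1}-\tau)^+}\Big\}\subset\mathcal S .
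\]
We claim that $G\ge\psi-\delta^{1/4}$ on $\mathcal D\cap\{\tau\le\tau_{j+1}\}$. If $v_2\le\zeta+1/n$, then \eqref{eq:low} gives $A^2\varphi\le CA^2n^{-4/3}\le A/4$, so $G\ge A\psi/4\ge\psi$. Otherwise $\varphi\le1$, and \eqref{eq:alt} gives $A^2\psi\le Cn^5\delta^{1/3}\le\delta^{1/4}$. This proves the claim.

Run the free process from $(\tau_*,\xi-2r)$ until it reaches the parabolic boundary of $\mathcal D$. To exit before reaching time $\tau_{j+1}$, it must move a distance $2r$ in time $r^2/n^2$. This has probability at most $2e^{-n^2}$. By scaling, with probability at least $c$ it stays within $r/4$ of the line $\xi-2r+9t/(2r)$ for $0\le t\le r^2$. In that case it remains in $\mathcal D$ and ends at time $\tau_j$ in $[\xi+2r,\xi+3r]$. There $\psi\ge n^{-1/2}\exp(-n^{4/5})$, by \eqref{eq:seed} and \eqref{eq:box}. Optional stopping yields
\[
A\psi(\tau_*,\xi-2r)\ge G(\tau_*,\xi-2r)\ge c\,n^{-1/2}e^{-n^{4/5}}-\delta^{1/4}-2e^{Cn-n^2}.
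\]
However, $\xi-2r\le x_*$, so $b\le\delta^{1/2}$ at this point. By \eqref{eq:box}, the left side is at most $Cn\delta^{1/2}$. This is impossible for large $n$, since $\delta=e^{-\gamma_0n}$.

\medskip\noindent\textbf{6. Conclusion.}
We have shown that $\tau_*=nT$. At $(nT,nx_0)$ we have $s=d_1ne^{-2C_1T}$, so $\cE+\delta\le e^{-2\gamma_1n}$ for some $\gamma_1>0$. Take $A=e^{\gamma_1n}$ in \eqref{eq:int}. Together with \eqref{eq:ab}, this shows that $|ab-1|$ and $a|b-1|$ are exponentially small. Hence so are $|a-1|$ and $|b-1|$. Since $\psi=abh$ and $H\le(1+\delta)h$, the proposition follows.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \textup{(A)}, let $T>0$, and let $x_0$ be regular with an uncontested target $y^*$. Let $P^N$ be the law of $X$ in the unique equilibrium. There is $\gamma>0$ such that, for all large $N$,
\begin{equation}\label{eq:tv}
\|P^N-Q^N\|_{TV}\le e^{-\gamma N},\qquad0\le U^N-V^N_1(0,x_0)-V^N_2(0,x_0)\le e^{-\gamma N}.
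\end{equation}
Let $i$ be a company whose profit is constant near $y^*$, let $j$ be its rival, and put $\nu=|x_0-y^*|/T$. Then, for all large $N$,
\[
\E\int_0^T(u^N_{i,t})^2\,dt\le e^{-\gamma N},\qquad|V^N_i(0,x_0)-g_i(y^*)|\le e^{-\gamma N},
\]
and as $N\to\infty$,
\[
\E\int_0^T(u^N_{j,t}-\nu)^2\,dt\to0,\qquad V^N_j(0,x_0)\to g_j(y^*)-\tfrac12T\nu^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After reflecting $x$ and exchanging the companies if necessary, we may take $i=1$. After subtracting a constant, we may take $g_1(y^*)=0$. By \eqref{eq:Q} and \eqref{eq:dens},
\[
\frac{dP^N}{dQ^N}=\frac H\psi(nT,nx_0)\,e^{-\int k}\le\frac H\psi(nT,nx_0).
\]
Proposition~\ref{prop:key} now gives \eqref{eq:tv} and the bound on $V_1^N(0,x_0)$.

By \eqref{eq:dens}, $P^N(|X_T-y^*|>d)\le(R/\psi)(nT,nx_0)\le2\delta$. Hence
\[
\tfrac12\E\int_0^T(u_1^N)^2\,dt=\E g_1(X_T)-V^N_1(0,x_0)
\]
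is exponentially small.

Laplace's method gives $U^N\to\Phi(y^*)$, and thus the limit of $V_2^N(0,x_0)$. It also gives $X_T\to y^*$ in $L^2$ under $Q^N$. The same is true under $P^N$, whose density is at most $2$. Therefore $\E\int_0^T(u^N_2)^2dt\to T\nu^2$. From \eqref{eq:X}, $\E\int_0^Tu^N_2\,dt\to x_0-y^*=T\nu$. Expanding $(u_2^N-\nu)^2$ completes the proof.
\end{proof}

\section{Consequences and Intuitive Remarks}\label{sec:cons}

\subsection{Monopolization}

Suppose that a company whose final position is too weak leaves the market and receives a fixed liquidation value.

\begin{corollary}\label{cor:mono}
Let $g_1$ be constant on $(-\infty,y_-]$ and $g_2$ be constant on $[y_+,\infty)$, where $y_-<y_+$. Set $I=[y_-,y_+]$. Suppose that, for some $\bar y$,
\begin{equation}\label{eq:eff}
(g_1+g_2)(\bar y)-\max_I(g_1+g_2)>\max_{x\in I}\frac{(\bar y-x)^2}{2T}.
\end{equation}
Then, for almost every $x_0\in I$, the equilibrium state $X_T$ converges in probability to the cartel target, which lies outside $I$. The expected spending of the company that leaves is exponentially small in $N$.
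\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
By \eqref{eq:eff}, $\Phi(\bar y)>\max_I\Phi$. So every maximizer lies outside $I$ and is uncontested. Apply Remark~\ref{rem:ae} and Theorem~\ref{thm:main}.
\end{proof}

Suppose that $c_1=c_2=c$, and that some monopoly state has a higher joint profit than every duopoly state. Then \eqref{eq:eff} holds as soon as $T/c$ is large enough, whatever the shape of the profits on $I$. With unequal costs, the selected Pareto optimum gives company $j$ the weight $1/c_j$.

\subsection{A Dense Class of Profits}

\begin{corollary}\label{cor:dense}
If $g_1'$ and $g_2'$ have disjoint supports, then the conclusions of Theorem~\ref{thm:main} hold for each $T$ and almost every $x_0$. Such pairs are dense, for the uniform norm, among the pairs satisfying \textup{(A)}.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
For such a pair every target is uncontested. Given $\epsilon>0$, choose smooth nondecreasing functions $\chi_1,\chi_2$ with $|\chi_j(y)-y|\le\epsilon$, whose derivatives are $\epsilon$-periodic and have disjoint supports. For any pair satisfying (A), the pair $(g_1\circ\chi_1,g_2\circ\chi_2)$ is in the class and lies within $C\epsilon$ of it.
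\end{proof}

The cartel value $\max\Phi$ is continuous in $(g_1,g_2,x_0)$ for the uniform norm on profits. By the corollary, it is the only continuous function that can agree with $\lim_N(V_1^N+V_2^N)(0,x_0)$ wherever this limit exists.

\subsection{Markets with Constant Joint Profit}

When there is nothing for a cartel to gain, the companies fight only over the profit between the nearest plateaus.

\begin{corollary}\label{cor:truce}
Let $g_2=-g_1$ and $x_-\le x_0\le x_+$. If $g_1$ is constant near $x_-$ and constant near $x_+$, then for every $T$,
\[
\limsup_{N\to\infty}\ \frac12\E\int_0^T\big[(u_1^N)^2+(u_2^N)^2\big]dt\le g_1(x_+)-g_1(x_-).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:truce}]
Each initial state is regular and is its own target. Total spending equals $-(V_1^N+V_2^N)(0,x_0)$. By monotonicity, this is at most $-V^N_1(0,x_-)-V^N_2(0,x_+)$. Apply Theorem~\ref{thm:main} at $x_-$ and at $x_+$.
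\end{proof}

Some condition on the profits is needed for conclusions of this kind. For the unbounded profits $g_1(y)=y=-g_2(y)$, system \eqref{eq:V} has the solution $V_j=g_j-(T-t)/2$ for every $N$, and both companies advertise at rate $1$.

\section{Comparison of the Large Market Limit and the Mean Field Equilibrium}\label{sec:comp}

Take $T=1$. Let $g_1$ be any smooth nondecreasing function with
\[
g_1(y)=-\tfrac34\ \ (y\le-0.76),\qquad g_1(y)=y\ \ (-0.74\le y\le1),\qquad g_1(y)=\tfrac{11}8\ \ (y\ge1.01),
\]
and let $g_2(y)=g_1(-y)$. The companies are identical. Profits are linear in a central range, and there is an exit value and a monopoly premium.

\begin{proposition}\label{prop:cmp}
For almost every $x_0$ in a neighborhood of $-0.1$, the following hold.
\begin{enumerate}
\item The only pure open-loop mean field equilibrium is $u_1=u_2=1$. In it, the market stays at $x_0$.
\item In the $N$-consumer equilibrium, the spending of Company 1 tends to $0$, its payoff tends to $-\frac34$, and $X_T$ converges in probability to a point $y^*<-1$.
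\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cmp}]
We compute at $x_0=-0.1$. The payoff comparisons are strict, so they persist nearby.

In Definition~\ref{def:mf}, best responses are constant in time by strict convexity of the cost. At $(1,1)$ the payoffs are $-0.6$ and $-0.4$. Each effort is optimal among those which keep the state in the linear range of the company's own profit. A deviation below that range pays at most $-0.74$. A deviation above it pays at most $\frac{11}8-\frac12(2.1)^2=-0.83$ to Company 1, and at most $\frac{11}8-\frac12(1.9)^2=-0.43$ to Company 2. So $(1,1)$ is an equilibrium.

Any equilibrium with terminal state $y$ satisfies $u_1=g_1'(y)$ and $u_2=-g_2'(y)$. If $|y|\le0.74$, it is $(1,1)$.

Suppose that $y<-0.74$. If $y\ge-1$, then $u_2=1$. Otherwise $u_1=0$ and $u_2=x_0-y>0$, which forces $y\ge-1.01$. In both cases $u_2\le1$. Company 1 receives at most $-0.74$, and it would receive at least $-0.6$ by choosing $u_1=1$.

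If $y>0.74$, the same reasoning gives $u_1\le1.11$. Company 2 receives at most $-0.74$, and it would receive at least $-0.51$ by choosing $u_2=1$. This proves the first claim.

For the cartel, $\Phi\le0$ on $[-1,0]$, while $\Phi(-1.01)=\frac58-\frac12(0.91)^2>0$. Also $\Phi(y)<\Phi(-y)$ for $y>0$. Hence every maximizer is less than $-1$, and $g_1$ is constant near it. The second claim follows from Remark~\ref{rem:ae} and Theorem~\ref{thm:main}.
\end{proof}

The discrepancy cannot be detected near the mean field trajectory. On the strip $|x|<0.74$, the functions $g_j(x)-(T-t)/2$ solve \eqref{eq:V} exactly, for every $N$ and for $N=\infty$, and they generate the efforts $(1,1)$. Nevertheless, they are not the limit of the values.

In the true limit, Company 2 advertises at a rate below $1$. Against this fixed schedule, Company 1 could stay in the market and earn at least $x_0-\frac12>-\frac34$. It does not try, because its rival's feedback would respond. Feedback thus deters a profitable deviation, although the horizon is finite and the equilibrium is unique.

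\section{Conclusion}

We studied a dynamic duopoly with quadratic advertising costs, opposed monotone profits and many consumers. When the cartel's target is unique, nondegenerate and uncontested, the unique closed-loop equilibrium converges to the cartel optimum, although the limiting Hamilton--Jacobi system may be ill posed. The limit can be a monopoly even when the open-loop Mean Field Game predicts that both companies remain active.

Our proof uses the quadratic costs, the scalar market state and the local constancy of one profit. It does not determine what happens at contested targets, at initial states where the cartel is indifferent between two targets, or in the presence of running profits.

\end{document}
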